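# Sharp Thresholds for Computing Real Solutions of Random Polynomial Systems via Moment Matrix Completion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when minimizing the nuclear norm of the moment matrix produces a real root of $m\le n$ random (Kostlan) equations of fixed degree $d$ in $n$ variables. All results hold with probability tending to one as $n\to\infty$. For quadratic systems with $m/n\to\alpha\in(0,1]$, there is a sharp threshold at $\alpha=6-4\sqrt2$. Below it, the first relaxation has a unique solution, which has rank one and gives the real root nearest to the origin. Above it, no optimal solution of any order up to $n^\delta$ satisfies the rank condition, where $\delta>0$ is a small constant. For cubic systems, the lowest relaxation succeeds when $m\le n^{1/2-\varepsilon}$. For every $d\ge3$, all orders up to $n^{\delta(d,\varepsilon)}$ fail when $m\ge n^{2-d/2+\varepsilon}$. In particular, they fail on a single equation of degree five or more.

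**Categories and Subject Descriptors:** I.1.2 [Symbolic and Algebraic Manipulation]: Algorithms; G.1.6 [Numerical Analysis]: Optimization

**General Terms:** algorithms, theory

**Keywords:** moment matrix completion, nuclear norm minimization, real roots, random polynomial system, phase transition.

## 1. INTRODUCTION

Let $g=(g_1,\dots,g_m)$ consist of polynomials of degree $d$ in $\mathbb R[x_1,\dots,x_n]$. Let $V$ be the set of their common real zeros, and put $t_0=\lceil d/2\rceil$. The moment method of Lasserre, Laurent and Rostalski [15] computes $V$ from a moment matrix of maximum rank, provided that $V$ is finite. The order it needs can be large. Henrion and Lasserre [10] and Ma and Zhi [17] therefore look for a matrix of low rank, by solving

$$\begin{cases}\min & \|M_t(y)\|_*\\ \text{s. t.} & y_0=1,\quad M_t(y)\succeq0,\\ & M_{t-t_0}(g_jy)=0,\quad j=1,\dots,m,\end{cases}\tag{1}$$

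for $t=t_0,t_0+1,\dots$. The procedure stops when an optimal solution satisfies

$$\operatorname{rank}M_k(y)=\operatorname{rank}M_{k-t_0}(y)\quad\text{for some }t_0\le k\le t.\tag{2}$$

In that case the moments of degree at most $2k$ come from a probability measure on $V$ [7], and its atoms can be extracted. The experiments in [17] find roots at low orders, even for a system of positive dimension, but they also include failures. This raises two questions. For which large systems does (1) produce a root? When it does not, does raising the order help?

Finite convergence theorems [19, 25] treat a fixed objective under compactness and optimality assumptions, and they do not decide what happens at low order for large $n$. Recovery theorems for the nuclear norm [5, 21] concern measurements of a planted low-rank matrix; see [16] for an application of (1) to a system with a unique real root. Without a planted root, exactness of the first relaxation of random quadratic programs is studied in [4, 24]. The closest result is due to Wang and Kılınç-Karzan [24], who prove exactness for the minimum norm solution of a *fixed* number of Gaussian quadrics, with a scaling different from ours. For higher orders, Hsieh and Kothari [13] prove a degree four lower bound for refuting overdetermined quadratic systems. Montanari and Subag [18] analyze local algorithms for random underdetermined systems.

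**Main results.** We consider Kostlan systems

$$g(x)=\sum_{k=0}^d\binom dk^{1/2}\Xi_k\,x^{\otimes k},\tag{3}$$

where the matrices $\Xi_k\in\mathbb R^{m\times n^k}$ have independent standard Gaussian entries. The degree $d$ is fixed, and "w.h.p." means with probability tending to one as $n\to\infty$. For $m\le n$, real roots exist w.h.p. [22]. We identify $y$ with the linear functional $L(x^\gamma)=y_\gamma$, and $|\cdot|$ denotes the Euclidean norm.

**Definition 1** *The relaxation (1) is* exact *if its unique optimal solution is evaluation at a point of $V$. It* fails *if it is feasible and every optimal solution satisfies $L(|x|^2)<\inf_{x\in V}|x|^2$.*

If (1) is exact, the optimal moment matrix has rank one. If it fails, no optimal solution satisfies (2).

**Theorem 1** *Let $d=2$, $m/n\to\alpha\in(0,1]$ and $a=\sqrt{\alpha/2}$. There is an absolute constant $\delta>0$ such that, for every $\varepsilon>0$, the following hold w.h.p.*

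*(i) If $\alpha<6-4\sqrt2$, then (1) is exact at order $1$. It returns the real root $u$ nearest to the origin, and $1+|u|^2$ is within $\varepsilon$ of $1/(1-a^2)$.*

*(ii) If $\alpha>6-4\sqrt2$, then (1) fails at every order $t\le n^\delta$. More precisely, every optimal solution of every such order has $1+L(|x|^2)$ within $\varepsilon$ of*

$$\tau=\frac{1+a+\sqrt{a^2+2a}}2<\frac1{1-a^2},$$

*whereas every real root has $1+|x|^2\ge1/(1-a^2)-\varepsilon$.*

**Theorem 2** *Let $d\ge3$ and $\varepsilon>0$. There is $\delta=\delta(d,\varepsilon)>0$ such that the following hold w.h.p.*

*(i) If $d=3$ and $1\le m\le n^{1/2-\varepsilon}$, then (1) is exact at order $2$.*

*(ii) If $\max(1,n^{2-d/2+\varepsilon})\le m\le n$, then (1) fails at every order $t_0\le t\le n^\delta$.*

Thus, away from a critical window, either the lowest relaxation finds a root or all relaxations up to order $n^\delta$ fail. The windows $m/n\to6-4\sqrt2$ for quadrics, $m=n^{1/2+o(1)}$ for cubics and $m=n^{o(1)}$ for quartics are left open. The exponent $\delta$ is small and we have not optimized it. The theorems concern exact optimal solutions of (1), not the approximate solutions computed by the software of [17].

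**Structure of the paper.** In Section 2, we construct feasible moment matrices of high order for Gaussian equations on spheres. In Section 3, we combine this construction with an analysis of the dual problem and prove Theorem 1. In Section 4, we prove Theorem 2 by embedding a plane curve, in the sense of moments, into a random variety.

## 2. CONSTRUCTING FEASIBLE MOMENT MATRICES

A functional $L$ is feasible for (1) if $L(1)=1$, $L(p^2)\ge0$ for $\deg p\le t$, and $L(g_jq)=0$ for $\deg q\le2(t-t_0)$. Its truncations are then feasible at all lower orders. The objective is $L(\theta_t)$, where $\theta_t=\sum_{|\gamma|\le t}x^{2\gamma}$. Put $\exp_t(z)=\sum_{k\le t}z^k/k!$.

**Lemma 1** *Every feasible $L$ satisfies*

$$\exp_t(L(|x|^2))\le L(\theta_t)\le\sum_{k=0}^tL(|x|^{2k}).$$

*If $L$ also annihilates the multiples of $|x|^2-R$, with $R<1$, then $L(\theta_t)\le\exp_t(R)+L(\sum_ix_i^4)/(1-R)$. The last term is absent for $t=1$.*

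Proof. Coefficientwise, $\sum_{|\gamma|=k}x^{2\gamma}$ is at least $|x|^{2k}/k!$. It is at most $|x|^{2k}$ and, for $k\ge2$, at most $|x|^{2k}/k!+|x|^{2k-4}\sum_ix_i^4$. Moreover $L(x^{2\gamma})\ge0$, and $L(|x|^{2k})\ge L(|x|^2)^k$ by the Cauchy–Schwarz inequality. $\square$

Let $\kappa\in\{1,2\}$ and $\Sigma=(S^{N-1})^\kappa$. For $v\in\Sigma$ and $\gamma\in\mathbb N^\kappa$, let $v^\gamma$ be the unit vector $\bigotimes_iv_i^{\otimes\gamma_i}$. Let $\mathcal P_k$ be the space of polynomial functions of degree at most $k$ on $\Sigma$. For $\gamma$ in a set $\mathcal I$ of indices with $1\le|\gamma|\le d$, consider the $m$ equations

$$\Xi_\gamma v^\gamma-\sum_{|\gamma'|<|\gamma|}B_{\gamma,\gamma'}v^{\gamma'}=0.\tag{4}$$

Here the $\Xi_\gamma$ are independent standard Gaussian matrices and the $B_{\gamma,\gamma'}$ are deterministic. We list all these equations as $f_j=\chi_j-\ell_j$, where $\chi_j$ is the Gaussian part and $d_j$ is its degree.

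**Theorem 3** *For every $d$ and $0<\varepsilon<1$ there is $\delta>0$ with the following property. Suppose that, for all $\gamma\in\mathcal I$,*

$$m\le N^{|\gamma|-2\varepsilon},\qquad\|B_{\gamma,\gamma'}\|_2\le N^{(|\gamma|+|\gamma'|)/4-\varepsilon}.\tag{5}$$

*Let $t=\lfloor N^\delta\rfloor$. With probability $1-o(1)$, uniformly in $m$ and $B$, there is a linear functional $L$ on $\mathcal P_{2t}$ such that $L(1)=1$, $L(p^2)\ge0$ for $p\in\mathcal P_t$, and $L(f_jq)=0$ for all $j$ and all $q\in\mathcal P_{2t-d_j}$.*

Our candidate for $L$ comes from pseudo-calibration [3], with the planted distribution of [13] and a final projection as in [8, 13]. Positivity of such candidates is usually proved with graph matrices [3, 8, 13, 20]. We instead test the moment matrix against polynomial vectors, as in [11], and then pass to pointwise bounds using exponential weights in the manner of Combes and Thomas [6].

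### 2.1 Operator estimates

Let $\mathcal F$ be the space of polynomials in $(\Xi,v)$, with the $L^2$ norm of the Gaussian measure times the uniform measure on $\Sigma$. It has two orthogonal gradings: the *Hermite degree* in $\Xi$, and the *harmonic degree* in $v$. The latter has components $\mathcal Y_k=\mathcal P_k\ominus\mathcal P_{k-1}$. Set

$$D=\lceil N^{2\delta}\rceil,\qquad\varepsilon'=\frac{\varepsilon}{4d},\qquad\omega=N^{1/4-\varepsilon'},\qquad\eta=N^{-\varepsilon'/2}.$$

Note that $N^{O(t)}=2^{o(D)}$.

For fixed $v$, the $\chi_j$ are independent standard Gaussian coordinates of $\Xi$. Let $\partial_j=\partial/\partial\chi_j$. It is the derivative of the corresponding row of $\Xi_\gamma$ in the direction $v^\gamma$. We have $\partial_j^*=\chi_j-\partial_j$ and $[\partial_j,\partial_k^*]=\delta_{jk}$. Let $\nabla$ be the column operator $(\partial_j)_j$. We also use the following operators.

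- $E$ integrates out $\chi$. It is the orthogonal projection onto $\ker\nabla$.
- $U$ substitutes $\chi=\ell(v)$. It is multiplicative, and $Uf_j=0$.
- $W$ is multiplication by $\omega^k$ on $\mathcal Y_k$, and $\Omega=\operatorname{diag}(\omega^{d_j})$.
- $Z_z$ is multiplication by $z^{-q}$ in Hermite degree $q$, and $Z=Z_2$.
- $\nabla_0$ and $\Gamma$ are the columns obtained from $(\partial_j)_j$ and $(\chi_j)_j$ by keeping only the part of the $j$th entry that lowers the harmonic degree by $d_j$.

A polynomial $h(\chi)$ satisfies $Eh=(e^{\sum\partial_j^2/2}h)(0)$. Hence

$$U=Ee^{K_1},\qquad K_z:=Z_zK_1Z_z^{-1}=\sum_j\Big(z\ell_j-\frac{z^2}2\partial_j\Big)\partial_j .\tag{6}$$

The projection $E$ commutes with $Z_z$.

We write $X\approx Y$ if $X-Y$ has norm $O(\eta)$ on functions whose two degrees are $O(D)$. For operators that shift degrees by bounded amounts, this relation passes to adjoints.

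**Lemma 2** *If $\delta$ is small enough, the following hold for $0<z\le2D$.*

*(a) Each of $\nabla$, $\Omega W\nabla W^{-1}$, $\Omega^{-1}W^{-1}\nabla W$ and $\Gamma$ is $\approx\nabla_0$.*

*(b) Let $\hat f_j=\omega^{-d_j}Wf_jW^{-1}$. The row operator $(\hat f_j)_j$ is $\approx\nabla^*$.*

*(c) If both degrees of $h$ are $O(D)$, then*

$$\|W(e^{K_z}-1)h\|+\|WEh-EWh\|=O(\eta)\|Wh\|.$$

Proof. Every error below is $O(D^{C}N^{-\varepsilon'})$ with $C=C(d)$. It is therefore $O(\eta)$ for small $\delta$.

The map $h\mapsto v_i\cdot h$, from $\mathbb R^N$-valued to scalar functions, is a contraction. It changes the harmonic degree by $\pm1$. The adjoint of its raising part sends a spherical harmonic $p$ of degree $k$ to $\operatorname{grad}p/(N+2k-2)$. This has squared norm $\frac{k}{N+2k-2}\|p\|^2$, so the raising part has norm $O(\sqrt{D/N})$. By composition, the part of $h\mapsto v^\gamma\cdot h$ that changes the degree by $2r-|\gamma|$ has norm $O((D/N)^{r/2})$.

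The full gradient in $\Xi$ has norm $O(\sqrt D)$. So the $r$th part of $\nabla$ has norm $O(\sqrt D(D/N)^{r/2})$. The two conjugations in (a) multiply this part by $\omega^{\pm2r}$, and $\omega^2N^{-1/2}=N^{-2\varepsilon'}$. This proves (a) for the first three operators. The $j$th entry of $\Gamma-\nabla_0$ is the adjoint of the part $r=d_j$ of $\partial_j$. By (5), this column has norm $O(D^CN^{-\varepsilon})$.

Next consider the rows $(\omega^{-d_j}W\partial_jW^{-1})_j$ and $(\omega^{-d_j}W\ell_jW^{-1})_j$. On the block $\gamma$, their norms are at most a constant times

$$\sqrt{mD}\,\omega^{-2|\gamma|}\quad\text{and}\quad\sum_{\gamma'}\omega^{-|\gamma|-|\gamma'|}\|B_{\gamma,\gamma'}\|_2 .$$

Both are $O(\sqrt D\,N^{-\varepsilon/2})$ by (5). Since $f_j=\partial_j^*+\partial_j-\ell_j$, part (b) follows from (a). Composing these two rows with $\Omega W\nabla W^{-1}$ gives $WK_zW^{-1}\approx0$.

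Each application of $K_z$ lowers the Hermite degree and raises the harmonic degree by at most $2d$. So all terms of the exponential series have degrees $O(D)$, and the first bound in (c) follows.

Let $\mathcal N=\nabla^*\nabla$. It preserves the Hermite degree $q$, and there its eigenvalues are integers in $[0,q]$. Thus $E=\frac1{2\pi}\int_0^{2\pi}e^{is\mathcal N}ds$. Also $e^{is\mathcal N}h$ is a polynomial of degree $O(D)$ in $\mathcal N$ applied to $h$, so its degrees are $O(D)$. Moreover

$$W\mathcal NW^{-1}=(\Omega^{-1}W^{-1}\nabla W)^*(\Omega W\nabla W^{-1})\approx\mathcal N.$$

The formulas of Duhamel and Gronwall give $\|We^{is\mathcal N}h-e^{is\mathcal N}Wh\|=O(\eta)\|Wh\|$. Integrating over $s$ completes the proof. $\square$

### 2.2 From polynomial vectors to pointwise bounds

Let $\Pi_D$ be the projection onto Hermite degrees at most $D$. For a matrix $T(\Xi)$ with polynomial entries, put $[T]=\sum_qD^q\|T^{(q)}\|$. Here $T^{(q)}$ is the component of Hermite degree $q$, measured in the $L^2$ Frobenius norm.

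**Lemma 3** *Let $D\ge10$ and let $T$ have $p$ columns. Suppose that $\|Z\Pi_{D+1}Th\|\ge c\|Zh\|$ for all polynomial vectors $h(\Xi)$ of degree at most $D$. Then, for all $s>0$,*

$$\Pr\Big(\min_{|h|=1}|T(\Xi)h|\le s\Big)\le(p/c)^2\big(s+3\cdot2^{-D}[T]\big)^2.$$

Proof. Gaussian hypercontractivity [14] states that $\|b\|_r\le(r-1)^{q/2}\|b\|_2$ for $\deg b\le q$ and $r\ge2$. With Hölder's inequality, it gives $\|bb'\|\le3(2D+3)^{q/2}\|b\|\|b'\|$ when $\deg b'\le D+1$. By duality, $\Pi_{D+1}T^{(q)}$ has operator norm at most $3(2D+3)^{q/2}\|T^{(q)}\|$. It maps Hermite degrees above $D$ to degrees above $D-q$. Since $2\sqrt{2D+3}\le D$, we get

$$\|Z\Pi_{D+1}T(1-\Pi_D)h\|\le3\cdot2^{-D}[T]\,\|h\|.$$

Let $\rho$ be the probability in question. On that event choose measurably a unit vector $h(\Xi)$ with $|Th|\le s$, and put $h=0$ elsewhere. Some coordinate satisfies $\mathbb E|h_i|\ge\rho/p$. After changing the sign of $h(\Xi)$ where necessary, we may assume $h_i\ge0$. Then

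$$c\rho/p\le c\|Z\Pi_Dh\|\le\|Z\Pi_{D+1}T\Pi_Dh\|\le(s+3\cdot2^{-D}[T])\sqrt\rho.\qquad\square$$

### 2.3 Proof of Theorem 3

*Step 1: the candidate.* For $p\in\mathcal P_{2t}$, let $L_0(p)$ be the polynomial in $\Xi$ of degree at most $2D$ such that

$$\mathbb E[b\,L_0(p)]=\langle U(bp),1\rangle\quad\text{whenever }\deg b\le2D.\tag{7}$$

If $b$ has pure Hermite degree $q$, the right side equals $z^{-q}\langle e^{K_z}(bp),1\rangle$. Lemma 2(c) with $z=2D$ gives

$$\|L_0(p)^{(q)}\|\le N^{O(t)}(2D)^{-q}\|p\|.\tag{8}$$

We use freely that all dimensions are $N^{O(t)}$ and that $\sup|p|\le N^{O(t)}\|p\|$ on $\mathcal P_{2t}$.

*Step 2: exact constraints.* Let $\mathcal Gq=\sum_jf_jq_j$ for $q_j\in\mathcal P_{2t-d_j}$. Since $Uf_j=0$, the polynomial $L_0(f_jq_j)$ is orthogonal to all polynomials of degree less than $2D$. It therefore involves only the two highest Hermite components of $L_0$. By (8) and Markov's inequality, $\|L_0\circ\mathcal G\|\le D^{-D}$ w.h.p.

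We now bound the nonzero singular values of $\mathcal G$ from below. Let $\hat{\mathcal G}q=\sum_j\hat f_jq_j$. For skew-symmetric arrays with $Q_{jk}\in\mathcal P_{2t-d_j-d_k}$, let $(\mathcal SQ)_j=\sum_k\hat f_kQ_{jk}$. The $\hat f_j$ commute, so $\hat{\mathcal G}\mathcal S=0$.

By Lemma 2, $\hat{\mathcal G}\approx\nabla^*$ and $\mathcal S^T\approx\operatorname{skew}\nabla$. The second relation uses that the entries of $\nabla_0q$ already have the allowed harmonic degrees. The commutation relations give the Bochner inequality

$$\|\nabla^*q\|^2=\|q\|^2+\sum_{j,k}\langle\partial_jq_k,\partial_kq_j\rangle\ge\|q\|^2-\|\operatorname{skew}\nabla q\|^2.$$

Conjugation by $Z$ multiplies $\nabla$ by $2$ and $\nabla^*$ by $1/2$. The errors change the Hermite degree by at most one, so they remain $O(\eta)$. Hence the matrix obtained by stacking $\hat{\mathcal G}$ and $\mathcal S^T$ satisfies the hypothesis of Lemma 3 with $c=1/4$. W.h.p. its least singular value is at least $2^{-D/2}$.

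A vector orthogonal to $\ker\hat{\mathcal G}$ lies in $\ker\mathcal S^T$. So the nonzero singular values of $\hat{\mathcal G}$ are at least $2^{-D/2}$, and those of $\mathcal G$ are at least $2^{-D}$. Let $L$ be the orthogonal projection of $L_0$ onto the functionals with $L\circ\mathcal G=0$. Then w.h.p.

$$\|L-L_0\|\le2^DD^{-D}.\tag{9}$$

*Step 3: injectivity.* Fix $s\le t$. Let $P$ and $P'$ be the projections onto $\mathcal P_s$ and $\mathcal Y_s$. Define $M$ on $\mathcal P_s$ by $\langle Mp,p'\rangle=L_0(pp')$. For $\mu\in[0,1]$, put

$$M_\mu=(1-\mu P')M+\mu P'.$$

We claim that the matrix $T_\mu$ obtained by stacking $M_\mu$ and $\Gamma|_{\mathcal P_s}$ satisfies the hypothesis of Lemma 3 with $c=N^{-O(t)}$.

Rescale $W$ to equal $1$ on $\mathcal Y_s$, which does not affect Lemma 2, and put $\|h\|_\pm=\|W^{\pm1}h\|$. Then $\|h\|_+\le\|h\|_-$ in harmonic degrees at most $s$. The reverse inequality holds in degrees at least $s$.

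Let $h$ have Hermite degree at most $D$ and harmonic degree at most $s$, and put $\tilde h=Zh$. If $\|Z\Gamma h\|\ge\eta\|\tilde h\|_+$, the required bound holds. Suppose otherwise. We have $\Gamma W=\Omega W\Gamma$, and $\Omega W\le1$ on $\Gamma\mathcal P_s$. So Lemma 2(a) gives $\|\nabla W\tilde h\|=O(\eta)\|\tilde h\|_+$.

Put $u=ZUh=Ee^{K_2}\tilde h$. The Poincaré inequality $\|(1-E)h\|\le\|\nabla h\|$ and Lemma 2(c) yield

$$\|u-\tilde h\|_+=O(\eta)\|\tilde h\|_+ .$$

With $\rho=\|Pu\|_-$, it follows that

$$\|\tilde h\|_+\le2\rho,\qquad\|(1-P)u\|_-+\|P'(u-\tilde h)\|_-=O(\eta)\rho.\tag{10}$$

Let $h'$ satisfy the same degree bounds as $h$. By (6), (7) and the multiplicativity of $U$,

$$\langle Z\Pi_DMh,h'\rangle=\langle Uh,UZh'\rangle=\langle u,e^{K_{1/2}}h'\rangle .$$

By Lemma 2(c) and (10), this differs from $\langle u,h'\rangle$ by $O(\eta)\rho\|h'\|_+$. Hence $\|Z\Pi_DMh-Pu\|_-=O(\eta)\rho$. Now

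$$Z\Pi_DM_\mu h-Pu=(1-\mu P')(Z\Pi_DMh-Pu)+\mu P'(\tilde h-u).$$

Therefore $\|Z\Pi_DM_\mu h\|_-\ge\rho/2\ge\|\tilde h\|_+/4$. On $\mathcal P_s$ the three norms agree up to factors $N^{O(t)}$, so the claim follows.

By (8), $[T_\mu]\le N^{O(t)}$, and $\|M\|_2\le N^{O(t)}$ w.h.p. Lemma 3 shows that the least singular value of $T_\mu$ exceeds $2^{-D}$, except with probability $N^{O(t)}4^{-D}$. Take a union bound over $s$ and over a grid of $N^{O(t)}2^D$ values of $\mu$. W.h.p. the least singular value is then at least $2^{-D-1}$ for all $s$ and $\mu$. By (9), every $T_\mu$ remains injective when $L_0$ is replaced by $L$. We make this replacement.

*Step 4: positivity.* Fix $\Xi$ for which Steps 2 and 3 succeed. Let $\mathcal H_s=\mathcal P_s\cap\ker\Gamma$, which is graded by harmonic degree. Let $I_s=\sum_jf_j\mathcal P_{s-d_j}$. The orthogonal complement of $\ker\Gamma$ in $\mathcal Y_s$ consists of the top components of the elements of $I_s$. By induction on $s$, we get $\mathcal P_s=\mathcal H_s+I_s$. We also get $P'\mathcal H_s\perp I_s$.

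We show by induction that $h\mapsto L(h^2)$ is positive definite on $\mathcal H_s$, starting from $\mathcal H_{-1}=0$. If this holds on $\mathcal H_{s-1}$, then $L(h^2)+\nu\|P'h\|^2$ is positive definite on $\mathcal H_s$ for large $\nu$. If it is not so for $\nu=0$, it is degenerate for some $\nu\ge0$. Then some nonzero $h\in\mathcal H_s$ satisfies

$$L(hp)+\nu\langle P'h,p\rangle=0\quad\text{for all }p\in\mathcal H_s.$$

Both terms vanish for $p\in I_s$, so $Mh=-\nu P'h$. Hence $T_\mu h=0$ for $\mu=\nu/(1+\nu)$, contrary to Step 3.

Finally, every $p\in\mathcal P_t$ is congruent modulo $I_t$ to some $h\in\mathcal H_t$, and $L(p^2)=L(h^2)\ge0$. Since $1\in\mathcal H_0$, we have $L(1)>0$, and we normalize $L$. $\square$

## 3. ANALYSIS OF QUADRATIC SYSTEMS

Let $\bar x=(1,x)$, and let $e_0$ be the first basis vector of $\mathbb R^{n+1}$. Write $g_j(x)=\sqrt{2n}\,\bar x^TA_j\bar x$. The $A_j$ are independent copies of a matrix $G$ such that $\sqrt{2n}\,G$ is standard Gaussian in the space of symmetric matrices. Put $\mathcal A(X)=(\langle A_j,X\rangle)_j$ and $\mathcal A^*\lambda=\sum_j\lambda_jA_j$.

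The spectrum of $G$ follows the semicircle law on $[-1,1]$, and $\|G\|_2\to1$ in probability [1]. By rotational invariance,

$$\frac1{[(bI+\beta G)^{-1}]_{00}}\to\frac{b+\sqrt{b^2-\beta^2}}2\tag{11}$$

in probability, locally uniformly in $b>\beta\ge0$.

A net argument gives $\|\mathcal A^*\lambda\|_2\le C|\lambda|$ for all $\lambda$, w.h.p. Fixed deviations of the empirical spectral measure have probability $e^{-\Omega(n^2)}$ [1]. So a second net argument shows that, for each $\beta\in(0,1)$, there is $c>0$ such that w.h.p.

$$\mathcal A^*\lambda\text{ has at least }cn\text{ eigenvalues on each side of }-\beta,\text{ for all }|\lambda|=1.\tag{12}$$

We use Gordon's comparison theorem [9] in the form given in [23]. Let $i$ and $\lambda$ range over compact sets, and let $X_i$ and $\varphi(i,\lambda)$ be continuous. Let $h\sim N(0,I_m/2n)$ be independent of $G$, so that $|h|\to a$. If w.h.p.

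$$\min_i\max_\lambda\big\{\varphi(i,\lambda)+|\lambda|\langle G,X_i\rangle+\|X_i\|_F\,h\cdot\lambda\big\}>0,\tag{13}$$

then w.h.p. $\min_i\max_\lambda\{\varphi(i,\lambda)+\lambda\cdot\mathcal A(X_i)\}\ge0$. By symmetry, the same holds for $\max_\lambda\min_i$ with both inequalities reversed.

Define

$$\psi(\lambda)=\inf_x\bar x^T(I+\mathcal A^*\lambda)\bar x,\qquad F(\beta)=\frac{1+a\beta+\sqrt{(1+a\beta)^2-\beta^2}}2 .$$

The dual function $\psi$ is concave. The function $F$ is strictly concave on $[0,1/(1-a))$. It attains its maximum $1/(1-a^2)$ at $\beta_*=2a/(1-a^2)$. Note that $F(1)=\tau$, and that $\beta_*<1$ exactly when $\alpha<6-4\sqrt2$.

**Lemma 4** *Let $0<\beta<1$, $\beta\le\beta_*$ and $\mu=F'(\beta)/\beta$. W.h.p. there is a pair $(u,\lambda)$ with*

$$I+\mathcal A^*\lambda\succ0,\qquad(I+\mathcal A^*\lambda)\bar u\in\mathbb Re_0,\qquad\mathcal A(\bar u\bar u^T)=\mu\lambda,\tag{14}$$

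*such that $|\lambda|=\beta+o(1)$, $\psi(\lambda)=F(\beta)+o(1)$ and $|\bar u|^2=F(\beta)-\mu\beta^2+o(1)$. If $\mu>0$, then (14) has at most one solution.*

Proof. Apply the reversed comparison with $X=\bar x\bar x^T$, where $x$ ranges over a large fixed ball. By (11), w.h.p.

$$\psi(\lambda)\le F(|\lambda|)+o(1)\quad\text{uniformly in }|\lambda|\le1.\tag{15}$$

Let $\beta'=(1+\beta)/2$ and $\varepsilon>0$. We claim that w.h.p. some $\lambda'$ satisfies

$$|\lambda'|\le\beta,\qquad\beta'I+\mathcal A^*\lambda'\succeq0,\qquad\psi(\lambda')\ge F(\beta)-\varepsilon.$$

By the minimax theorem, it suffices to show that

$$\max_{|\lambda|\le\beta}\big\{\operatorname{Tr}X+\beta'\operatorname{Tr}Y-(F(\beta)-\varepsilon)X_{00}+\lambda\cdot\mathcal A(X+Y)\big\}\ge0$$

for all $X,Y\succeq0$ with $\operatorname{Tr}(X+Y)=1$.

Let $w$ be the unit vector in the direction of $((1+\beta|h|)I+\beta G)^{-1}e_0$, and put $S=I+\beta G+\beta|h|ww^T$. Since $\|X+Y\|_F\ge w^TXw$, the maximum in (13) is at least

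$$\langle S-(F(\beta)-\varepsilon)e_0e_0^T,X\rangle+\langle\beta'I+\beta G,Y\rangle.$$

W.h.p. $S\succ0$, and $S^{-1}e_0=((1+\beta|h|)I+\beta G)^{-1}e_0$. By (11), both matrices in the last display are positive definite w.h.p. This proves the claim.

Put $\psi_\mu=\psi-\mu|\lambda|^2/2$. The function $F(b)-\mu b^2/2$ has its unique maximum on $[0,1]$ at $\beta$. Consider the convex set

$$\{|\lambda|\le1:\ \psi_\mu(\lambda)\ge F(\beta)-\mu\beta^2/2-\varepsilon\}.$$

It contains $\lambda'$. By (15), it lies in a shell around the sphere of radius $\beta$ whose width tends to zero with $\varepsilon$. By the parallelogram law, its diameter also tends to zero with $\varepsilon$.

For small $\varepsilon$, a maximizer $\lambda$ of $\psi_\mu$ on the unit ball is therefore an interior point, and it is so close to $\lambda'$ that $I+\mathcal A^*\lambda\succ0$. At such a point the infimum defining $\psi$ is attained at a unique $u$, and $\psi$ has gradient $\mathcal A(\bar u\bar u^T)$. This gives (14). The estimates follow from $|\bar u|^2=\psi(\lambda)-\mu|\lambda|^2$.

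Conversely, (14) makes $\lambda$ a critical point of $\psi_\mu$, which is strictly concave if $\mu>0$. $\square$

**Proof of Theorem 1(i).** Apply Lemma 4 with $\beta=\beta_*$, so that $\mu=0$ and $u\in V$. The matrix $Q=I+\mathcal A^*\lambda-\psi(\lambda)e_0e_0^T$ is positive semidefinite with kernel $\mathbb R\bar u$. Every feasible $X=M_1(y)$ has $\operatorname{Tr}X=\psi(\lambda)+\langle Q,X\rangle$. Hence $\bar u\bar u^T$ is the unique optimal solution. $\square$

**Proof of Theorem 1(ii).** Now $\beta_*>1$, so $\tau<F(\beta_*)\le2$. Apply the comparison with $X=ww^T$, $|w|=1$ and $|\lambda|\le\beta_*$. By (11), w.h.p. all unit vectors $w$ satisfy

$$1+\beta_*|\mathcal A(ww^T)|\ge(F(\beta_*)-\varepsilon)w_0^2 .$$

Taking $w=\bar x/|\bar x|$ gives the bound on real roots.

Fix $\beta<1$ close to $1$, and take $(u,\lambda)$ from Lemma 4. Here $\mu>0$. Every feasible $L$ satisfies $1+L(|x|^2)\ge\psi(\lambda)\ge\tau-\varepsilon$. It remains to prove the upper bound.

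*Reduction to equations on a sphere.* Let $\mathcal U=\{e_0,\bar u\}^\perp$ and $\hat\lambda=\lambda/|\lambda|$. By (12) and interlacing, the quadratic form $\mathcal A^*\hat\lambda+\beta I$ vanishes on a subspace $\mathcal E\subset\mathcal U$ of dimension $N=\lfloor cn/2\rfloor$. Put $r^2=\mu|\lambda|/\beta$, and substitute $\bar x=\bar u+rv$ with $v$ in the unit sphere of $\mathcal E$. By (14),

$$\hat\lambda\cdot\mathcal A(\bar x\bar x^T)=\mu|\lambda|-\beta r^2=0.$$

Let $\nu_1,\dots,\nu_{m-1}$ be an orthonormal basis of $\lambda^\perp$. The remaining equations become

$$\sqrt{2n}\,v^T(\mathcal A^*\nu_j)v+\frac{2\sqrt{2n}}r\,v^T(\mathcal A^*\nu_j)\bar u=0.\tag{16}$$

The matrix of their linear terms has norm $O(\sqrt N)$. So (5) holds with $\kappa=1$ and exponent $1/5$ in place of $\varepsilon$. To apply Theorem 3, we must show that the quadratic terms are still Gaussian.

*Conditioning.* For a deterministic pair $(u,\lambda)$ with $\lambda\ne0$, split $\mathcal A$ into independent parts $\mathcal A'$ and $\mathcal A''$. The part $\mathcal A'$ consists of the restrictions to $\mathcal U$ of the forms $\mathcal A^*\nu$ with $\nu\perp\lambda$, and $\mathcal A''$ is its orthogonal complement. Then $\mathcal A''$ determines $\mathcal A^*\lambda$ and all the vectors $A_j\bar u$.

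Write the equalities in (14) as $\Psi(u,\lambda)=0$, where $\Psi$ takes values in $\mathbb R^{n+m}$. The Gaussian vector $\Psi(u,\lambda)$ has a density $p_{u,\lambda}$, because the vectors $A_j\bar u$ can be prescribed freely. Call the pair *good* if $I+\mathcal A^*\lambda\succ0$ and it satisfies the bounds used above on $|\lambda|$, $|\bar u|$, the spectrum of $\mathcal A^*\hat\lambda$ and the linear terms. Goodness, $\Psi$ and its Jacobian matrix $\Psi'$ depend only on $\mathcal A''$. At a good pair $\Psi'$ is nonsingular, since $\mu>0$.

For a nonnegative weight $\varphi(u,\lambda,\mathcal A)$ supported on good pairs, the Kac–Rice formula [2] reads

$$\mathbb E\sum_{\Psi(u,\lambda)=0}\varphi=\int\mathbb E\big[\varphi\,|\det\Psi'|\ \big|\ \Psi(u,\lambda)=0\big]\,p_{u,\lambda}(0)\,du\,d\lambda .$$

Given $\mathcal A''$, choose $\mathcal E$. Theorem 3 then applies to (16), and its conclusion fails with conditional probability $o(1)$, uniformly over good pairs. So the expected number of good zeros at which the construction fails is $o(1)$ times the expected number of good zeros. The latter is at most one, by Lemma 4. A good zero exists w.h.p.

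Hence w.h.p. there is a feasible $L$ of order $\lfloor n^\delta\rfloor$ that annihilates the multiples of $|x|^2-R$, where

$$1+R=|\bar u|^2+r^2=F(\beta)+F'(\beta)(1/\beta-\beta)+o(1).$$

Here $\delta$ is half the exponent given by Theorem 3. For $\beta$ close to $1$ we have $1+R\le\tau+\varepsilon/2$, and $R$ is bounded away from $1$.

*Comparison of the objectives.* Rotate the system and $L$ by a Haar distributed orthogonal matrix. The law of the system does not change, and the mean of the nonnegative quantity $L(\sum x_i^4)$ is $3R^2/(n+2)$. By Markov's inequality, w.h.p. we can choose $L$ with $L(\sum x_i^4)\le n^{-1/2}$.

By Lemma 1, every optimal $L^*$ of order $t\le n^\delta$ satisfies $\exp_t(L^*(|x|^2))\le\exp_t(R)+O(n^{-1/2})$. Since $\exp_t'\ge1$ on $[0,\infty)$, we obtain $1+L^*(|x|^2)\le\tau+\varepsilon$. For small $\varepsilon$, this and the bound on real roots show that (1) fails. $\square$

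**Example 1** *For square quadratic systems, w.h.p. every real root has $|x|^2\ge1-o(1)$. At every order up to $n^\delta$, all optimal solutions have $L(|x|^2)=0.545\ldots+o(1)$.*

## 4. SYSTEMS OF HIGHER DEGREE

Throughout this section $m\le n$. A net argument shows that w.h.p.

$$|\Xi_k(x^{(1)}\otimes\cdots\otimes x^{(k)})|\le C\sqrt n\prod_i|x^{(i)}|,\qquad1\le k\le d,\tag{17}$$

for all vectors $x^{(i)}$. Also $m/\log n\le|g(0)|^2\le m\log n$ w.h.p. It follows that w.h.p.

$$\inf_{x\in V}|x|^2\ge\frac m{n\log^2n}.\tag{18}$$

### 4.1 Failure

The points of the plane curve $\operatorname{Re}\zeta^d=\sigma$, where $\zeta=\xi_1+i\xi_2$, satisfy $|\zeta|^2\ge\sigma^{2/d}$. For $d\ge3$ and small $\sigma$, its moment relaxations admit much smaller values.

**Lemma 5** *There is $C_d$ with the following property. Let $\sigma>0$ and $t\ge1$, and suppose $\varrho:=C_dt^{2d+2}\sigma\le1$. Then there is a linear functional $L_\xi$ on $\mathbb R[\xi_1,\xi_2]$ that annihilates the multiples of $\operatorname{Re}\zeta^d-\sigma$ and satisfies*

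$$L_\xi(1)=1,\qquad L_\xi(p^2)\ge0\ \ (\deg p\le t),\qquad L_\xi(|\zeta|^{2k})\le\varrho\ \ (k\ge1).$$

Proof. Put $z=|\zeta|^2$. Let $\Lambda$ be the probability measure $(1-\varrho)\delta_0+\varrho\,dz$ on $[0,1]$. To define $L_\xi(p)$, average $p$ over the dihedral group generated by $\zeta\mapsto e^{2\pi i/d}\zeta$ and $\zeta\mapsto\bar\zeta$. The result is a unique polynomial in $z$ and $\operatorname{Re}\zeta^d$. Substitute $\sigma$ for $\operatorname{Re}\zeta^d$ and integrate against $\Lambda$. Only positivity needs a proof.

Modulo $\zeta^d+\bar\zeta^d-2\sigma$, a polynomial $p$ of degree at most $t$ can be written as

$$p=\sum_{k=0}^{d-1}\big(\zeta^kp_k(z)+\bar\zeta^{\,d-k}q_k(z)\big),$$

with complex polynomials $p_k,q_k$ of degree at most $t$. Indeed, multiplication by $\zeta$ or $\bar\zeta$ preserves this form and raises the degrees by at most one. The summands belong to distinct characters of the rotation group, so

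$$L_\xi(p^2)=\sum_k\int\big(z^k|p_k|^2+z^{d-k}|q_k|^2+2\sigma\operatorname{Re}(p_k\bar q_k)\big)\,d\Lambda .\tag{19}$$

By Markov's inequality for derivatives, a polynomial $q$ of degree at most $t$ satisfies $|q|\ge\frac12\max_{[0,1]}|q|$ on a subinterval of $[0,1]$ of length $1/(4t^2)$. Hence

$$\max_{[0,1]}|q|^2\le C_dt^{2d+2}\int_0^1z^d|q|^2dz.$$

The cross term in (19) therefore contributes at most $\varrho\int_0^1z^d(|p_k|^2+|q_k|^2)\,dz$ in absolute value. The other two terms dominate it. $\square$

**Proof of Theorem 2(ii).** By Lemma 1 and (18), it suffices to find w.h.p. a feasible $L$ of order $t=\lfloor n^\delta\rfloor$ with

$$\sum_{k=1}^tL(|x|^{2k})<\frac m{n\log^2n}.\tag{20}$$

Suppose first that $m\ge n^{9/10}$. Substitute $x=rv$ with $r=n^{-1/16}$ and $v\in S^{n-1}$, divide the equations by $r^d$, and condition on $\Xi_0,\dots,\Xi_{d-1}$. We obtain (4) with $\kappa=1$. W.h.p. the matrices of lower order terms satisfy

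$$\|B_0\|_2=O(n^{d/16+1/2}),\qquad\|B_k\|_2=O(n^{(d-k)/16+k/2})\quad(1\le k<d).$$

Since $d\ge3$, condition (5) holds with exponent $1/20$. Theorem 3 gives a feasible $L$ with $L(|x|^{2k})=r^{2k}$, and (20) follows.

Suppose now that $m<n^{9/10}$. Let $N=\lfloor n/2\rfloor$ and substitute $x=(\xi_1v_1,\xi_2v_2)$ with $v_1,v_2\in S^{N-1}$. If $n$ is odd, set the last coordinate to zero. Then

$$g(x)=g(0)+\sum_{1\le|\gamma|\le d}c_\gamma\,\xi^\gamma\,\Xi_\gamma v^\gamma ,$$

with constants $c_\gamma\ge1$ and independent standard Gaussian matrices $\Xi_\gamma$. Write $\operatorname{Re}\zeta^d=\sum_\gamma b_\gamma\xi^\gamma$, so that $b_\gamma=0$ for $|\gamma|<d$. Put

$$\varepsilon_0=\min(\varepsilon/8,1/40),\qquad\sigma=\sqrt m\,n^{-d/4+2\varepsilon_0}.$$

Condition on $g(0)$ and consider the equations

$$c_\gamma\Xi_\gamma v^\gamma=-b_\gamma\,g(0)/\sigma,\qquad1\le|\gamma|\le d.\tag{21}$$

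W.h.p. they satisfy (5) with exponent $\varepsilon_0$. Let $L_v$ be the functional given by Theorem 3, and choose $\delta$ so small that its order is at least $t$. Modulo (21),

$$g(x)\equiv g(0)\big(1-\operatorname{Re}\zeta^d/\sigma\big),\qquad|x|^2=|\zeta|^2 .$$

The assumption on $m$ gives $\sigma\le n^{-\varepsilon/4}m/n$. If also $(2d+3)\delta\le\varepsilon/8$, then $t\varrho\le C_dn^{-\varepsilon/8}m/n$, and Lemma 5 applies. Define

$$L(p)=(L_v\otimes L_\xi)\big(p(\xi_1v_1,\xi_2v_2)\big).$$

A tensor product of positive semidefinite forms is positive semidefinite, so $L$ is feasible. The left side of (20) is at most $t\varrho$, which completes the proof. $\square$

### 4.2 Exactness for cubic systems

For polynomials, write $p\preceq q$ if $q-p$ is a sum of squares. For a cubic form $T$, let $\|T\|_{\rm s}$ be the least $c$ such that $\pm T(z)\preceq c(|z|^2+|z|^4)$. This is a norm, and it is bounded by the Frobenius norm of any coefficient tensor of $T$.

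Let $T=\sum_iz_i\,z^TH_iz$, with independent standard Gaussian $n\times n$ matrices $H_i$. As in [12], the matrix Bernstein inequality gives $\|\sum_i(H_i\otimes H_i-\mathbb EH_i\otimes H_i)\|_2=O(n^{3/2}\sqrt{\log n})$ w.h.p. Hence $\sum_i(z^TH_iz)^2\preceq n^{3/2}\log n\,|z|^4$. Completing squares gives $\|T\|_{\rm s}\le n^{3/4}\sqrt{\log n}$ w.h.p.

Gaussian concentration around the median, together with a $\frac12$-net of $S^{m-1}$, now shows that w.h.p.

$$\|\lambda\cdot\Xi_3z^{\otimes3}\|_{\rm s}\le|\lambda|\,n^{3/4}\log n\quad\text{for all }\lambda\in\mathbb R^m.\tag{22}$$

**Proof of Theorem 2(i).** Let $\rho=\sqrt m\log n/n$. For $|\lambda|\le\rho$, put $p_\lambda=\theta_2+\lambda\cdot g$, where

$$\theta_2=1+|x|^2+\tfrac12|x|^4+\tfrac12\sum_ix_i^4 .$$

By (17), $p_\lambda$ has a minimizer $u$, and $|u|\le1$. Put $z=x-u$. The remainder of $|x|^4$ after its linear Taylor polynomial at $u$ is

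$$2\big(|u|^2|z|^2-(u\cdot z)^2\big)+6\big(u\cdot z+\tfrac13|z|^2\big)^2+\tfrac13|z|^4\succeq\tfrac13|z|^4 .$$

The same identity applies to each $x_i^4$. So the remainder of $\theta_2$ is $\succeq|z|^2+\frac16|z|^4$.

The remainder of $\lambda\cdot g$ is a quadratic form of norm $O(\rho\sqrt n)$ plus the cubic form in (22). Since $m\le n^{1/2-\varepsilon}$, we have $\rho\,n^{3/4}\log n\to0$. Therefore

$$p_\lambda(x)-p_\lambda(u)\succeq\tfrac1{10}(|z|^2+|z|^4).\tag{23}$$

In particular $u$ is unique, and $\psi(\lambda):=\min p_\lambda$ is differentiable in the open ball with gradient $g(u)$.

Let $J$ be the Jacobian matrix of $g$ at $0$. W.h.p. $|J^T\lambda|^2\ge n|\lambda|^2$ for all $\lambda$. For $|\lambda|=\rho$, evaluate $p_\lambda$ at $x=-J^T\lambda/2$, which has norm $o(1)$. By (17),

$$\psi(\lambda)\le1+\rho|g(0)|-\tfrac12|x|^2\le1+\rho\sqrt{m\log n}-n\rho^2/8<1=\psi(0).$$

So $\psi$ attains its maximum over the ball at an interior point, and there $g(u)=0$.

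For this $\lambda$, relation (23) shows that every feasible $L$ satisfies

$$L(\theta_2)\ge\theta_2(u)+\tfrac1{10}L(|z|^2+|z|^4).$$

Evaluation at $u$ is therefore optimal. Any optimal $L$ has $L(z^{2\gamma})=0$ for $1\le|\gamma|\le2$. By positive semidefiniteness, it is evaluation at $u$. $\square$
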